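\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\slo}{\sigma_{\mathrm{lo}}}
\newcommand{\shi}{\sigma_{\mathrm{hi}}}

\begin{document}

\title{Tight bounds for stochastic optimization with a biased noisy gradient oracle of unknown type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhavsar and Prashanth modeled gradient estimation from biased batch measurements by two oracles. Under either one, suitably tuned stochastic gradient descent minimizes a convex function to accuracy $\epsilon$ with $O(\epsilon^{-6})$ samples. We show that no single algorithm attains both guarantees. If an algorithm knows only that one of the two models holds, the optimal iteration and sample complexities are $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-8})$, which is worse than under either model alone. For non-convex objectives in high dimension, the sample complexity rises from $O(\epsilon^{-6})$ to $\Theta(\epsilon^{-7})$. The convex result follows from nearly matching upper and lower bounds for an arbitrary finite list of oracle models, with noise moments of any order from two to infinity. These bounds also determine the price of not knowing the oracle constants. Finally, we exhibit the same kind of loss in the minimization of Conditional Value-at-Risk from raw simulation output.
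\end{abstract}

\begin{IEEEkeywords}
Biased gradient oracle, minimax lower bounds, price of adaptivity, common random numbers, zeroth-order stochastic optimization.
\end{IEEEkeywords}

\section{Introduction}

We study the minimization of a smooth function whose values can only be estimated, with a bias, from batches of samples. A risk measure such as Conditional Value-at-Risk (CVaR) is a typical objective of this kind. Bhavsar and Prashanth \cite{BP} described the resulting gradient estimates by two oracles, each controlled by a perturbation constant $\eta$ and a batch size $m$. The first, (O1), has a small bias because the objective has three derivatives. The second, (O2), has a small variance because the noise cancels in a finite difference. Neither model contains the other.

For a convex objective, the best bounds in \cite{BP} use $N\asymp\epsilon^{-3}$ calls to (O1) with $\eta\asymp N^{-1/6}$ and $m\asymp N$, or $N\asymp\epsilon^{-2}$ calls to (O2) with $\eta\asymp N^{-1/2}$ and $m\asymp N^2$. The user must therefore decide which model applies. In the reinforcement learning application of \cite{BP}, this depends on regularity properties of the simulator that can be hard to check. Both tunings consume $O(\epsilon^{-6})$ samples, so it is natural to seek one algorithm that covers both models at that cost. We prove that there is none, and we find the best that can be done. Table~\ref{tab} lists the rates.

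\begin{table}[h]
\centering
\caption{Complexity with a known and with an unknown oracle type. The noise has bounded variance unless stated otherwise.}
\label{tab}
\begin{tabular}{|l|l|c|c|l|}
\hline
\textbf{Objective} & \textbf{The algorithm is told} & \textbf{Iterations} & \textbf{Samples} & \textbf{Reference}\\ \hline
Non-convex, & (O1) & $O(\epsilon^{-3})$ & $O(\epsilon^{-6})$ & \cite{BP}\\
$d\asymp1/\epsilon$ & (O2) & $O(\epsilon^{-2})$ & $O(\epsilon^{-6})$ & \cite{BP}\\
 & ``(O1) or (O2)'' & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-7})$ & Theorem~\ref{thm:nc}\\ \hline
Convex, & (O1) & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-6})$ & \cite{BP,Hu16}, Theorem~\ref{thm:two}\\
$d$ fixed & (O2) & $\Theta(\epsilon^{-2})$ & $\Theta(\epsilon^{-6})$ & \cite{BP}, Theorem~\ref{thm:two}\\
 & ``(O1) or (O2)'' & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-8})$ & Theorem~\ref{thm:two}\\
 & the same, with $\kappa$ moments & $\Theta(\epsilon^{-3}+\epsilon^{-2-2/(\kappa-1)})$ & $\Theta(\epsilon^{-6-2/(\kappa-1)})$ & Theorem~\ref{thm:two}\\ \hline
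\end{tabular}
\end{table}

For non-convex objectives, we determine the sample complexity under ``(O1) or (O2)'' in every dimension $d$. It exceeds the complexity under either known oracle by a factor of order at least $\min\{d,1/\epsilon\}$.

For convex objectives, we treat any finite list of oracle models, with a separate target accuracy for each. The complexity is governed by the worst \emph{pair} of models, through an explicit formula. The upper bound rests on a statistic that compares two candidate solutions without learning which model holds. It pays the usual quadratic cost only for the smaller of the two noise levels. Applied to (O1) with unknown constants, the formula shows that one unknown constant costs at most a polylogarithmic factor, whereas any two cost a polynomial factor.

\textit{Related work.}
Lower bounds for biased gradient oracles appear in \cite{Hu16,Hu20} for convex objectives and in \cite{SB} for non-convex ones. Oracles whose accuracy can be bought at a cost are studied in \cite{LT,Suv,PJ}. Each of these works analyzes a given oracle model. To our knowledge, the complexity over a union of such models has not been determined before.

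The closest work in optimization is that of Carmon and Hinder \cite{CH}; see also \cite{AK,KJ}, and \cite{Dorn} for two-point feedback. For unbiased gradients, they prove a polynomial price of adaptivity when the noise level and the distance to the optimum are both uncertain. We borrow their device of hiding a change of mean in a rare event. In their setting the price is a constant once the distance is known, and a fixed finite list of models never changes the exponent of $\epsilon$. Here the distance is known, the list has two entries, and the exponent changes.

In statistics, the estimation of a linear functional over a union of convex classes is known to be governed by pairs of classes \cite{CL,JN}. Liu and Gao \cite{LG} show that a density estimator cannot adapt to both smoothness and arbitrary contamination. Theorem~\ref{thm:gen} is a result of this kind for sequential optimization, where the algorithm also chooses the bias, noise and cost of each observation. Our comparison statistic is a one-sided relative of those in \cite{Cat,WR}, and our selection rule follows Goldenshluger and Lepski \cite{GL}.

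Section~\ref{sec:or} sets up the problem. Sections~\ref{sec:nc} and~\ref{sec:cvx} state the non-convex and convex results, and Section~\ref{sec:risk} turns to CVaR. All proofs are in Section~\ref{sec:pf}, and Section~\ref{sec:end} concludes.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $u_+=\max\{u,0\}$, and $\|Z\|_{L^\kappa}=(\E\|Z\|^\kappa)^{1/\kappa}$, with the essential supremum for $\kappa=\infty$. Unless called universal, the constants in $O$, $\Omega$, $\Theta$ and $\asymp$ may depend on the oracle constants and on $L,B,D,D_f$ below. They never depend on $d$ or $\epsilon$.

\section{Biased Gradient Oracles of Unknown Type}
\label{sec:or}

The objective $f:\R^d\to\R$ satisfies the two assumptions of \cite{BP}:
\begin{itemize}
\item[\textbf{(A1)}] $\nabla f$ is $L$-Lipschitz.
\item[\textbf{(A2)}] $\|\nabla f(x)\|_1\le B$ for all $x$.
\end{itemize}
Write $f^*=\inf f$. In the non-convex case we assume $f(0)-f^*\le D_f$. In the convex case we assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le D$.

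\subsection{Oracle definitions}

An oracle receives a point $x$ and a \emph{setting} $a=(\eta,m)\in(0,\infty)\times\{1,2,\dots\}$. Using fresh randomness, it returns a vector $g$ whose law depends only on $(x,a)$. Fix a moment order $\kappa\in[2,\infty]$, and let $q=\kappa/(\kappa-1)\in[1,2]$ be its conjugate.

\begin{definition}
A \emph{profile} is a pair $(b,\sigma)$ of positive measurable functions of the setting. An oracle for $f$ has this profile if, for all $x$ and $a$,
\[
\|\E g-\nabla f(x)\|_\infty\le b(a),\qquad \|g-\E g\|_{L^\kappa}\le\sigma(a).
\]
\end{definition}

The oracles of \cite{BP} are the case $\kappa=2$ of the following profiles, in which all constants are positive:
\begin{align*}
\textbf{(O1)}\qquad b_1(a)&=c_1\eta^2+\frac{c_3}{\eta\sqrt m}, & \sigma_1(a)^2&=\frac{c_2}{\eta^2};\\
\textbf{(O2)}\qquad b_2(a)&=c_1\eta+\frac{c_3}{\eta\sqrt m}, & \sigma_2(a)^2&=c_2\eta^2+\tilde c_2.
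\end{align*}

\subsection{An illustrative example}

The following informal example explains the exponents $4$ and $8$. We ignore constant factors in it.

\begin{example}
Let $d=1$, and suppose that $f$ has slope $+\epsilon$ or $-\epsilon$ near the origin. The oracle has answered $-\epsilon$ whenever $\eta\le\epsilon$ and $m\ge(\eta\epsilon)^{-2}$, and $+\epsilon$ at all other settings. The two tunings of \cite{BP} thus move in opposite directions.

One explanation is that (O2) holds and the slope is $-\epsilon$, since every answer $+\epsilon$ is then within the permitted bias. Another is that (O1) holds and the slope is $+\epsilon$. The answers $-\epsilon$ are then balanced by a spike of size $\epsilon^{-3}$ and probability $\epsilon^4$ that has not yet occurred. Its variance, $\epsilon^{-2}$, is permitted when $\eta\le\epsilon$. Ruling out the spike takes $\epsilon^{-4}$ calls, each with a batch of at least $\epsilon^{-4}$ samples.
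\end{example}

\subsection{Performance metrics}

As in \cite{BP}, an output $\hat x$ is \emph{$\epsilon$-stationary} if $\E\|\nabla f(\hat x)\|^2\le\epsilon$, and \emph{$\epsilon$-optimal} if $\E f(\hat x)-f^*\le\epsilon$. We use the first criterion for non-convex objectives and the second for convex ones.

An algorithm may be randomized, and it chooses its points and settings adaptively. A call costs $w(a)=1$ when we count iterations, and $w(a)=m$ when we count samples. The algorithm has \emph{budget} $W$ if its total cost is at most $W$ for every sequence of answers. It knows the constants of the function class and a list of profiles $(b_i,\sigma_i)$, $i=1,\dots,K$. It is not told which profile the oracle has.

\begin{definition}
The \emph{complexity} $W^*(\epsilon_1,\dots,\epsilon_K)$ is the infimum of the budgets of algorithms that reach accuracy $\epsilon_i$ for every $i$, every admissible $f$, and every oracle for $f$ with profile $i$. If only one accuracy $\epsilon$ is mentioned, all $\epsilon_i$ equal $\epsilon$.
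\end{definition}

Our bounds are expressed through the following quantity.

\begin{definition}
For profiles $i$ and $j$, possibly equal, let $\slo=\min\{\sigma_i,\sigma_j\}$ and $\shi=\max\{\sigma_i,\sigma_j\}$, pointwise in $a$. For $\tau>0$ and $s\in\{1,\dots,d\}$, the \emph{pair cost} is
\begin{equation}
\Gamma^{s}_{ij}(\tau)=\inf\left\{w(a)\left[\Big(\frac{\slo(a)}{\tau}\Big)^2+\Big(\frac{\shi(a)}{\tau}\Big)^q\right]:\ \max\{b_i(a),b_j(a)\}\le\frac{\tau}{\sqrt s}\right\},
\label{eq:G}
\end{equation}
with $\inf\emptyset=\infty$. We write $\Gamma_{ij}=\Gamma^d_{ij}$. We define $\bar\Gamma_{ij}$ like $\Gamma_{ij}$, with $\sigma_i+B$ and $\sigma_j+B$ in place of $\sigma_i$ and $\sigma_j$.
\end{definition}

\section{Stochastic Non-convex Optimization}
\label{sec:nc}

\begin{theorem}[\textbf{Stationary points under (O1) or (O2)}]
\label{thm:nc}
Let $\kappa=2$, let $d\ge1$ be arbitrary, and put $s=\min\{d,1/\epsilon\}$. The following hold for all $\epsilon$ below a constant that does not depend on $d$.

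\noindent\textbf{(i)} If the list consists of (O1) alone, or of (O2) alone, the sample complexity is $O(s^2\epsilon^{-4})$.

\noindent\textbf{(ii)} If the list contains both, the sample complexity is $\Theta(s^3\epsilon^{-4})$. The iteration complexity is $\Omega(s\epsilon^{-2})$ and $O(\sqrt s\,\epsilon^{-5/2})$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:nc}.
\end{proof}

\begin{remark}
For $d\ge1/\epsilon$, part (ii) gives $\Theta(\epsilon^{-7})$ samples. For fixed $d$ it gives $\Theta(\epsilon^{-4})$, so in that regime a single algorithm improves on both $O(\epsilon^{-6})$ bounds of \cite{BP}. Part (i) is an ingredient of part (ii). It combines the descent analysis of \cite{GhL,AS} with soft thresholding \cite{Don}.
\end{remark}

\section{Stochastic Convex Optimization}
\label{sec:cvx}

\subsection{An arbitrary list of profiles}

Algorithm~\ref{alg} runs stochastic gradient descent (SGD) once for each profile. It then compares each pair of outputs by sampling the gradient along the segment between them.

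\begin{algorithm}[h]
\caption{SGD with pairwise comparisons}
\label{alg}
\textbf{Input:} profiles $1,\dots,K$ and targets $\epsilon_1,\dots,\epsilon_K$.

Put $\tau_i=\epsilon_i/(40D)$, $\tau_{ij}=\max\{\tau_i,\tau_j\}$ and $\ell=\log(eK\max_i\epsilon_i/\min_i\epsilon_i)$. Fix settings $a_{ij}=a_{ji}$ that attain $\bar\Gamma_{ij}(\tau_{ij})$ within a factor of two. Write $G_i(a)=2(\sigma_i(a)+B)$.
\begin{enumerate}
\item For each $i$, let $G=G_i(a_{ii})$ and $n=\lceil(G/\tau_i)^2\rceil$. Run $n$ steps of SGD from the origin with setting $a_{ii}$, stepsize $D/(G\sqrt n)$, and projection onto $\{\|x\|\le D\}$. Let $y_i$ be the average of the query points.
\item For each pair of distinct indices, labeled so that $G_i\le G_j$ at $a_{ij}$, put
\[
\nu=\max\{(G_i/\tau_{ij})^2,(G_j/\tau_{ij})^q\},\qquad M=2\nu\tau_{ij},\qquad n=\lceil2\nu\ell\rceil .
\]
Obtain $g_1,\dots,g_n$ with setting $a_{ij}$ at independent uniform points of the segment $[y_i,y_j]$. With $Z_t=\langle g_t,y_i-y_j\rangle/(2D)$, set
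\[
T_{ij}=-\frac Mn\sum_{t=1}^n\log\max\Big\{1-\frac{Z_t}M,\ \frac12\Big\},\qquad T_{ji}=-T_{ij}.
\]
\item Put $T_{ii}=0$. \textbf{Return} $y_{\hat\imath}$, where $\hat\imath$ minimizes $V_i=3\tau_i+\max_j(T_{ij}-3\tau_j)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[\textbf{The worst pair governs the complexity}]
\label{thm:gen}
Let $\kappa\in[2,\infty]$ and $0<\epsilon_i\le\frac1{10}\min\{BD/\sqrt d,\,LD^2\}$ for all $i$. Put $\epsilon_{ij}=\max\{\epsilon_i,\epsilon_j\}$. For any list of $K$ profiles and either cost $w$,
\[
\frac1{32}\max_{i\le j}\Gamma_{ij}\Big(\frac{20\epsilon_{ij}}D\Big)\ \le\ W^*(\epsilon_1,\dots,\epsilon_K)\ \le\ 24\,\ell\sum_{i\le j}\bar\Gamma_{ij}\Big(\frac{\epsilon_{ij}}{40D}\Big).
\]
Here $\ell$ is as in Algorithm~\ref{alg}, which attains the upper bound.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cvx}.
\end{proof}

When the noise levels are at least of order $B$, the two sides differ only by a constant in the accuracy and a factor $O(K^2\ell)$ in the budget. The terms with $i=j$ are the complexities of the known oracles.

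\subsection{The oracles (O1) and (O2)}

\begin{theorem}[\textbf{Convex minimization under (O1) or (O2)}]
\label{thm:two}
Let $\kappa\in[2,\infty]$, and let $\epsilon\sqrt d$ be below a sufficiently small constant.

\noindent\textbf{(i)} The iteration complexity is $\Theta(\sqrt d\,\epsilon^{-3})$ under (O1) alone and $\Theta(\epsilon^{-2})$ under (O2) alone. In both cases the sample complexity is $\Theta(d^2\epsilon^{-6})$.

\noindent\textbf{(ii)} If the list contains both, the iteration and sample complexities are
\[
\Theta\big(\sqrt d\,\epsilon^{-3}+d^{q/2}\epsilon^{-2q}\big)\qquad\text{and}\qquad\Theta\big(d^{2+q/2}\epsilon^{-4-2q}\big),
\]
and one algorithm attains both. For $\kappa=2$, they equal $\Theta(d\,\epsilon^{-4})$ and $\Theta(d^3\epsilon^{-8})$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cvx}.
\end{proof}

\begin{remark}
Lighter tails reduce the loss. The iteration exponent returns to that of (O1) exactly when $\kappa\ge3$. The sample exponent $6+2/(\kappa-1)$ exceeds $6$ for every finite $\kappa$, and a factor $\sqrt d$ remains even for bounded noise.
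\end{remark}

\begin{remark}
Either model can be favored. Fix $d$ and let $\kappa=2$. By Theorem~\ref{thm:gen} and the pair costs in \eqref{eq:it} below, up to logarithmic factors, $N$ calls suffice for errors $\epsilon_1$ under (O1) and $\epsilon_2$ under (O2) if and only if
\[
\epsilon_1\gtrsim N^{-1/3},\qquad\epsilon_2\gtrsim N^{-1/2},\qquad\max\{\epsilon_1,\epsilon_2\}\gtrsim N^{-1/4}.
\]
\end{remark}

\subsection{Unknown oracle constants}

Suppose now that (O1) holds, but $c=(c_1,c_2,c_3)$ is only known to lie in a box $\prod_k[\underline c_k,\rho_k\underline c_k]$. For a sample budget $S$, put
\[
Q(c)=c_1^2c_2c_3^2,\qquad e_S(c)=D\big(d^2Q(c)/S\big)^{1/6}.
\]
Following \cite{CH}, define the \emph{price of adaptivity} $P(S)$ as the infimum of the numbers $P$ for which one algorithm with budget $S$ is $Pe_S(c)$-optimal for every $c$ in the box.

\begin{theorem}[\textbf{(O1) with unknown constants}]
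\label{thm:const}
Let $\kappa=2$, and put
\[
r=\max\{\rho_1^2,\rho_2,\rho_3^2\},\qquad\Pi=\min\{r,\ \rho_1^2\rho_2\rho_3^2/r\},\qquad\Lambda=\log(2\rho_1\rho_2\rho_3).
\]
There is a universal constant $C$ such that, for all sufficiently large $S$,
\[
C^{-1}\Pi^{1/6}\le P(S)\le C\Lambda^{7/6}\,\Pi^{1/6}.
\]
If $\rho_2=1$, the same holds for every $\kappa\in[2,\infty]$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cvx}.
\end{proof}

\begin{remark}
Taking all $\rho_k=1$ shows that $e_S(c)$ is the order of the minimax error for known $c$. With one unknown constant, $\Pi=1$. With $c_1$ and $c_3$ unknown, the price is $\min\{\rho_1,\rho_3\}^{1/3}$ up to logarithms, even for bounded noise of known size. This last effect comes from the estimation error term of \cite{BP}, which makes the bias bound non-monotone in $\eta$. When two values of $\eta$ disagree, either one may be at fault.
\end{remark}

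\section{Application: Risk-Sensitive Simulation Optimization}
\label{sec:risk}

An oracle hides the raw measurements, and one might hope to avoid the loss by inspecting them. We show that a loss persists even when the algorithm sees all of the simulation output.

Let $F(x,\xi)$ be the cost of a policy with parameter $x\in\R$ in scenario $\xi$. Fix $\alpha\in[0,1)$, and let
\[
f(x)=C_\alpha(F(x,\xi)),\qquad C_\alpha(X)=\inf_t\Big\{t+\frac{\E(X-t)_+}{1-\alpha}\Big\}.
\]
Thus $f$ is the CVaR of the cost \cite{RU}, and the mean when $\alpha=0$. The algorithm observes $n$ independent functions $F(\cdot,\xi_t)$ in full. In this section we replace (A1) and (A2) by the following assumptions: $1\le f''\le3$, the minimizer lies in $[-1,1]$, and $\operatorname{Var}F(x,\xi)\le1$ for all $x$. The two sources of regularity behind (O1) and (O2) become:
\begin{itemize}
\item[\textbf{(R1)}] \emph{Smooth objective:} $|f'''|\le1$.
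\item[\textbf{(R2)}] \emph{Smooth scenarios:} each $F(\cdot,\xi)$ is differentiable, and $|\partial_xF(x,\xi)-f'(x)|\le1$.
\end{itemize}

\begin{theorem}[\textbf{CVaR under (R1) or (R2)}]
\label{thm:cvar}
The minimax value of $\E f(\hat x)-f^*$ is $O(n^{-2/3})$ under (R1) and $O(n^{-1})$ under (R2). Over the problems that satisfy at least one of (R1) and (R2), it is $\Theta(n^{-1/2})$. The constants depend only on $\alpha$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:cvar}.
\end{proof}

For the mean, the rates $n^{-2/3}$ and $n^{-1}$ are classical \cite{PT,LY}. The new statement is the lower bound for the union. Our $O(n^{-1/2})$ algorithm uses neither condition, so knowing that one of them holds does not improve the rate at all.

\section{Proofs}
\label{sec:pf}

\subsection{A general lower bound}

We first prove a lower bound for an arbitrary pair of profiles, and then evaluate the pair costs of (O1) and (O2).

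\begin{proposition}
\label{prop:lb}
Fix profiles $i,j$, an integer $s\in\{1,\dots,d\}$, and numbers $0<\tau\le2B/\sqrt s$ and $R\ge\tau/(2L)$. There are convex functions $f_+,f_-$ that satisfy (A1) and (A2), have minimizers of norm $R$, and obey $f_\pm(0)-f_\pm^*\le\tau R/2$. They have oracles with profiles $i$ and $j$, respectively, with the following property. For every algorithm with finite budget $W\le\Gamma^s_{ij}(\tau)/32$, one of the two instances satisfies
\[
\E f(\hat x)-f^*\ge\frac{\tau R}{16}\qquad\text{and}\qquad\E\|\nabla f(\hat x)\|^2\ge\frac{\tau^2}{16}.
\]
\end{proposition}

\begin{proof}
\emph{The functions.} Let $v$ have $s$ entries equal to $1/\sqrt s$ and all others zero. Define $H$ by $H(0)=0$ and $H'(t)=\max\{-\tau/2,\min\{Lt,\tau/2\}\}$, and put
\[
f_\pm(x)=H(\langle v,x\rangle\mp R).
\]
Then $\nabla f_\pm(x)=h_\pm(x)v$ with $|h_\pm|\le\tau/2$, and the stated properties of $f_\pm$ follow. If $\langle v,x\rangle\le0$, then
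\begin{equation}
f_+(x)-f_+^*\ge H(R)\ge\tau R/4,\qquad\|\nabla f_+(x)\|=\tau/2 .
\label{eq:bad}
\end{equation}
The same holds for $f_-$ if $\langle v,x\rangle\ge0$.

\emph{The oracles.} Write $\Gamma=\Gamma_{ij}^s(\tau)$. We define oracles $P_\pm$ for $f_\pm$, and a reference oracle $P_0$. All three return multiples of $v$, so we specify only the coefficient. Fix $(x,a)$.

If $b_i(a)>\tau/\sqrt s$, all three return $h_-$. Otherwise, if $b_j(a)>\tau/\sqrt s$, all three return $h_+$. These answers are allowed because $\|(h_+-h_-)v\|_\infty\le\tau/\sqrt s$.

Every remaining setting is feasible in \eqref{eq:G}. Put
\[
n(a)=\max\{(\slo(a)/\tau)^2,\ (\shi(a)/\tau)^q\},\qquad\text{so that}\qquad\Gamma\le2w(a)n(a).
\]
If $n(a)<2$, then $w(a)>\Gamma/4\ge W$. The algorithm never uses such a setting, and we let $P_\pm$ be exact there. For $n(a)\ge2$ there are two cases.

\emph{Case 1: $n(a)=(\slo/\tau)^2$.} Each oracle returns $\pm\slo/2$, with mean $h_\pm$ under $P_\pm$ and mean zero under $P_0$. This is possible since $u_\pm=2h_\pm/\slo$ satisfies $u_\pm^2\le1/n(a)\le1/2$. The answers of $P_\pm$ are unbiased and lie within $\slo$ of their means. Moreover,
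\[
\mathrm{KL}(P_0\|P_\pm)=-\tfrac12\log(1-u_\pm^2)\le1/n(a).
\]

\emph{Case 2: $n(a)=(\shi/\tau)^q>(\slo/\tau)^2$.} Suppose that $\sigma_i(a)=\shi(a)$; otherwise exchange the roles of $+$ and $-$. Both $P_-$ and $P_0$ return $h_-$. The oracle $P_+$ returns $h_-+(h_+-h_-)J/p$, where $J$ is Bernoulli with mean $p=1/n(a)$. This answer is unbiased. Since $|J-p|\le1$ and $\E(J-p)^2\le p$, we have $\|J-p\|_{L^\kappa}\le p^{1/\kappa}$. The noise level is therefore at most $\tau p^{-1/q}=\shi$. Moreover,
\[
\mathrm{KL}(P_0\|P_\pm)\le-\log(1-p)\le2/n(a).
\]

\emph{Indistinguishability.} In all cases, a call with setting $a$ contributes a divergence of at most $4w(a)/\Gamma$. By the chain rule, the divergence between the laws of the whole transcript under $P_0$ and under $P_\pm$ is at most $1/8$. By Pinsker's inequality, each of the two laws is within total variation distance $1/4$ of the reference law. Hence
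\[
P_+(\langle v,\hat x\rangle\le0)+P_-(\langle v,\hat x\rangle>0)\ge1/2 .
\]
One of these probabilities is at least $1/4$, and \eqref{eq:bad} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:set}
For (O1), (O2) and all sufficiently small $\beta$, the following hold.

\noindent(a) If $b_1(a)\le\beta$, then $\sigma_1(a)^2\ge c_1c_2/\beta$ and $m\ge c_1c_3^2/\beta^3$. Some setting $a_1(\beta)$ has $b_1\le\beta$ and meets both bounds within universal factors.

\noindent(b) If $b_2(a)\le\beta$, then $\sigma_1(a)^2\ge c_1^2c_2/\beta^2$, $\sigma_2(a)^2\ge\tilde c_2$ and $m\ge c_1^2c_3^2/\beta^4$. Some setting $a_2(\beta)$ has $b_1\le b_2\le\beta$ and meets all three bounds within universal factors.
\end{lemma}

\begin{proof}
Each of the two terms in the bias bound must be at most $\beta$. This gives $m\ge c_3^2/(\eta\beta)^2$, together with $\eta\le\sqrt{\beta/c_1}$ in (a) and $\eta\le\beta/c_1$ in (b). The lower bounds follow. For the converses, take
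\[
a_1(\beta)=\Big(\sqrt{\beta/(2c_1)},\ \lceil8c_1c_3^2/\beta^3\rceil\Big),\qquad a_2(\beta)=\Big(\beta/(2c_1),\ \lceil16c_1^2c_3^2/\beta^4\rceil\Big).
\]
Each bias term is then at most $\beta/2$. Finally, $b_1\le b_2$ whenever $\eta\le1$.
\end{proof}

Applying the lemma with $\beta=\tau/\sqrt s$ gives, for small $\tau$,
\begin{align}
w=1:&& \Gamma^s_{11}&\asymp\sqrt s\,\tau^{-3}, & \Gamma^s_{22}&\asymp\tau^{-2}, & \Gamma^s_{12}&\asymp s^{q/2}\tau^{-2q};\label{eq:it}\\
w=m:&& \Gamma^s_{11}&\asymp s^2\tau^{-6}, & \Gamma^s_{22}&\asymp s^2\tau^{-6}, & \Gamma^s_{12}&\asymp s^{2+q/2}\tau^{-4-2q}.\label{eq:sa}
\end{align}
In both rows, the first order is attained at $a_1(\beta)$ and the other two at $a_2(\beta)$. The noise levels involved are bounded away from zero, so $\bar\Gamma_{ij}\asymp\Gamma_{ij}$ as well.

\subsection{Proof for a non-convex objective}
\label{pf:nc}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
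\emph{Lower bounds.} Apply Proposition~\ref{prop:lb} to (O1) and (O2) with $\tau=5\sqrt\epsilon$, $R=\tau/(2L)$, and sparsity $\min\{d,\lfloor4B^2/\tau^2\rfloor\}\asymp s$. For small $\epsilon$ the initial gap is at most $D_f$, and $\tau^2/16>\epsilon$. The last entries of \eqref{eq:it} and \eqref{eq:sa}, with $q=2$, give $\Omega(s\epsilon^{-2})$ calls and $\Omega(s^3\epsilon^{-4})$ samples.

\emph{A gradient estimate.} Put $\delta=\epsilon/40$ and
\[
\beta=\max\big\{\sqrt{\delta/(4d)},\ \delta/(2B)\big\}\asymp\sqrt{\epsilon/s}.
\]
Suppose that a setting has bias at most $\beta$ and noise level at most $\sigma$. Let $\bar g$ be the average of $\lceil\sigma^2/\delta\rceil$ answers at $x$. Put $\hat g=\mathcal T(\bar g)$, where $\mathcal T$ applies $z\mapsto\operatorname{sign}(z)(|z|-\beta)_+$ to each coordinate. If $|z-u|\le\beta$, then $|\mathcal T(z)-u|\le\min\{2\beta,|u|\}$. Therefore (A2) gives
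\[
\|\mathcal T(\E\bar g)-\nabla f(x)\|^2\le\min\{4d\beta^2,\ 2\beta B\}\le\delta .
\]
Since $\mathcal T$ is non-expansive and $\E\|\bar g-\E\bar g\|^2\le\delta$, we obtain
\begin{equation}
\E\|\hat g-\nabla f(x)\|^2\le4\delta .
\label{eq:est}
\end{equation}

\emph{Known oracle.} By (A1),
\[
f(x-\hat g/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|\hat g-\nabla f(x)\|^2}{2L}.
\]
For $i\in\{1,2\}$, take $\lceil2LD_f/\delta\rceil$ such steps from the origin, using the setting $a_i(\beta)$ and $\sigma=\sigma_i(a_i(\beta))$. Let $y_i$ be the starting point of a uniformly chosen step. If profile $i$ holds, summing the last display and using \eqref{eq:est} gives $\E\|\nabla f(y_i)\|^2\le5\delta$.

By Lemma~\ref{lem:set}, the run for $i=1$ makes $O(\beta^{-1}\epsilon^{-2})$ calls with $m=O(\beta^{-3})$. The run for $i=2$ makes $O(\epsilon^{-2})$ calls with $m=O(\beta^{-4})$. Each uses $O(s^2\epsilon^{-4})$ samples, which proves (i).

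\emph{Unknown oracle.} Compute both $y_1$ and $y_2$. Estimate the gradient at each with the setting $a_2(\beta)$ and $\sigma=\max\{\sigma_1,\sigma_2\}=O(1/\beta)$. Then \eqref{eq:est} holds under either profile. Return the point $\hat x$ whose estimate has the smaller norm. If $\theta$ is the true profile, $\|\nabla f(\hat x)\|$ exceeds $\|\nabla f(y_\theta)\|$ by at most the sum of the two estimation errors. Minkowski's inequality gives
\[
\E\|\nabla f(\hat x)\|^2\le(\sqrt5+4)^2\delta\le\epsilon .
\]
The comparison takes $O(s\epsilon^{-2})$ calls and $O(s^3\epsilon^{-4})$ samples. Since $s\le1/\epsilon$, the total number of calls is $O(\sqrt s\,\epsilon^{-5/2})$.
\end{proof}

\subsection{Proofs for a convex objective}
\label{pf:cvx}

The next lemma describes the comparison statistic. We control its upward error under the quieter profile and its downward error under the noisier one. These one-sided bounds are all that the selection rule needs.

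\begin{lemma}
\label{lem:T}
Let $G,G',\tau>0$ and $\ell\ge1$. Put $\nu=\max\{(G/\tau)^2,(G'/\tau)^q\}$ and $M=2\nu\tau$. Let $Z_1,\dots,Z_n$ be independent copies of a variable $Z$ with mean $\mu$, where $n\ge2\nu\ell$, and let
\[
T=-\frac Mn\sum_{t=1}^n\log\max\{1-Z_t/M,\ 1/2\}.
\]
(a) If $\|Z\|_{L^2}\le G$, then $\E(T-\mu-2\tau)_+\le\tau e^{-\ell}$.

\noindent(b) If $\|Z\|_{L^\kappa}\le G'$, then $\E(\mu-T-2\tau)_+\le\tau e^{-\ell}$.
\end{lemma}

\begin{proof}
(a) For all real $y$ we have $1/\max\{1-y,1/2\}\le1+y+2y^2$. For $y\le1/2$ this follows from $1/(1-y)=1+y+y^2/(1-y)$, and for $y>1/2$ the right side exceeds $2$. Since $2G^2/M\le\tau$,
\[
\E e^{nT/M}\le\Big(1+\frac\mu M+\frac{2G^2}{M^2}\Big)^n\le e^{n(\mu+\tau)/M}.
\]
Markov's inequality and $n/M\ge\ell/\tau$ give $\mathbb P(T-\mu>\tau+u)\le e^{-\ell u/\tau}$ for $u\ge0$. Integrating over $u\ge\tau$ proves (a).

(b) We have $\max\{1-y,1/2\}=1-y+(y-1/2)_+$. For finite $\kappa$,
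\[
\E(Z-M/2)_+\le\frac{\E|Z|^\kappa}{(\nu\tau)^{\kappa-1}}\le\tau,
\]
because $\nu^{\kappa-1}\ge(G'/\tau)^\kappa$. For $\kappa=\infty$ the left side is zero, because $M/2\ge G'$. Hence $\E e^{-nT/M}\le e^{n(\tau-\mu)/M}$, and we finish as in (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{Lower bound.} Apply Proposition~\ref{prop:lb} with $s=d$, $R=D$ and $\tau=20\epsilon_{ij}/D$. The bound on the targets gives $\tau\le2B/\sqrt d$ and $R\ge\tau/(2L)$. The resulting error $\tau D/16$ exceeds both $\epsilon_i$ and $\epsilon_j$.

\emph{Cost of Algorithm~\ref{alg}.} We may assume that all $\bar\Gamma_{ij}(\tau_{ij})$ are finite. Note that every $\tau_{ij}$ is at most $B$. Step 1 makes at most $2(G/\tau_i)^2$ calls for profile $i$, at a cost of at most $16\bar\Gamma_{ii}(\tau_i)$. Step 2 makes at most $3\nu\ell$ calls for the pair $i,j$, at a cost of at most $24\ell\,\bar\Gamma_{ij}(\tau_{ij})$.

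\emph{The candidate of the true profile.} Let the oracle have profile $\theta$. At each setting $a_{\theta j}$, its answers satisfy
\begin{equation}
\|\E g-\nabla f(x)\|\le\tau_{\theta j},\qquad\|g\|_{L^\kappa}\le\sigma_\theta(a_{\theta j})+B+\tau_{\theta j}\le G_\theta(a_{\theta j}).
\label{eq:mom}
\end{equation}
Consider the run of Step 1 for $\theta$, with stepsize $\gamma=D/(G\sqrt n)$. Convexity, \eqref{eq:mom} and $\|x_t-x^*\|\le2D$ give
\[
\E\|x_{t+1}-x^*\|^2\le\E\|x_t-x^*\|^2-2\gamma\,\E[f(x_t)-f^*]+4\gamma D\tau_\theta+\gamma^2G^2 .
\]
Summing over $t$ and using Jensen's inequality, we get
\[
\E f(y_\theta)-f^*\le DG/\sqrt n+2D\tau_\theta\le3D\tau_\theta .
\]
Put $u_i=(f(y_i)-f^*)/(2D)\ge0$. Then $\E u_\theta\le3\tau_\theta/2$.

\emph{The comparisons.} Condition on $y_1,\dots,y_K$, which all have norm at most $D$. Consider a pair $i,j$, labeled as in Step 2, that contains $\theta$. The $Z_t$ are i.i.d. By \eqref{eq:mom} and the fundamental theorem of calculus,
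\[
|\E Z_t-(u_i-u_j)|\le\tau_{ij},\qquad\|Z_t\|_{L^\kappa}\le G_\theta(a_{ij}).
\]
Apply Lemma~\ref{lem:T}(a) if $\theta=i$, and Lemma~\ref{lem:T}(b) if $\theta=j$. Since $T_{ji}=-T_{ij}$, both cases give the same conclusion: for every index $k$,
\[
\E\big(T_{\theta k}-(u_\theta-u_k)-3\tau_{\theta k}\big)_+\le\tau_{\theta k}e^{-\ell}.
\]
Let $\zeta$ be the maximum over $k$ of these positive parts. The choice of $\ell$ gives $\E\zeta\le\tau_\theta$. Since $\tau_{\theta k}\le\tau_\theta+\tau_k$,
\begin{equation}
T_{\theta k}\le u_\theta-u_k+3\tau_\theta+3\tau_k+\zeta\qquad\text{for all }k.
\label{eq:one}
\end{equation}

\emph{The selection.} From \eqref{eq:one} and $u_k\ge0$ we get $V_\theta\le u_\theta+6\tau_\theta+\zeta$. Now use \eqref{eq:one} with $k=\hat\imath$, the antisymmetry of $T$, and $V_{\hat\imath}\le V_\theta$:
\[
u_{\hat\imath}\le u_\theta+T_{\hat\imath\theta}+3\tau_\theta+3\tau_{\hat\imath}+\zeta
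\le u_\theta+V_{\hat\imath}+6\tau_\theta+\zeta
\le2u_\theta+12\tau_\theta+2\zeta .
\]
Thus $\E u_{\hat\imath}\le17\tau_\theta$, and $\E f(y_{\hat\imath})-f^*\le34D\tau_\theta\le\epsilon_\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Insert \eqref{eq:it} and \eqref{eq:sa}, with $s=d$ and $\tau\asymp\epsilon$, into Theorem~\ref{thm:gen}. Here $K\le2$ and $\ell\le2$. The accuracy analysis of Algorithm~\ref{alg} uses only the feasibility of the settings $a_{ij}$. Running it with the settings of Lemma~\ref{lem:set} therefore attains both costs at once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
All implied constants in this proof are universal. Let $c\vee c'$ be the coordinatewise maximum of two points of the box. If a setting has bias bound at most $\beta$ for both $c$ and $c'$, then each bias term for $c\vee c'$ is at most $\beta$. Conversely, the setting $a_1(\beta)$ built from $c\vee c'$ is feasible for both. Also, $\shi$ is the noise level of $c\vee c'$.

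If $q=2$, or if $c_2=c_2'$, the bracket in \eqref{eq:G} is of order $(\shi/\tau)^2$ at feasible settings when $\tau$ is small. The proof of Lemma~\ref{lem:set}(a) then gives, for all $\tau$ below a threshold that is uniform over the box,
\[
\Gamma_{cc'}(\tau)\asymp\bar\Gamma_{cc'}(\tau)\asymp d^2Q(c\vee c')\,\tau^{-6}.
\]
Take targets $\epsilon_c=Pe_S(c)$, with $P$ in a bounded range and $S$ large. Each pair cost in Theorem~\ref{thm:gen} is then of order
\[
\frac S{P^6}\cdot\frac{Q(c\vee c')}{\max\{Q(c),Q(c')\}}.
\]

We claim that the maximum of the last fraction is $\Pi$. Put $(r_1,r_2,r_3)=(\rho_1^2,\rho_2,\rho_3^2)$ and $I=\{k:c_k\ge c_k'\}$. The fraction is at most $\min\{\prod_{k\in I}r_k,\prod_{k\notin I}r_k\}$, with equality at suitable opposite corners of the box. A trivial partition gives $1$. Any other partition has a part $\{k\}$. It gives $\Pi$ if $r_k=r$, and at most $r_k\le\Pi$ otherwise. This proves the claim.

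The lower bound of Theorem~\ref{thm:gen}, applied to the two extremal corners, now forces $P^6=\Omega(\Pi)$.

For the upper bound, round each $c_k$ up to the grid formed by $\rho_k\underline c_k$ and the points $2^t\underline c_k$, $t=0,1,\dots$, in its interval. The oracle still has the rounded profile, and $e_S(c)$ grows by a factor less than two. The grid has $K=O(\Lambda^3)$ points, and $\ell=O(\Lambda)$. On this list, Algorithm~\ref{alg} costs $O(\Lambda^7\Pi S/P^6)$. This is at most $S$ when $P$ is a large enough multiple of $\Lambda^{7/6}\Pi^{1/6}$.
\end{proof}

\subsection{Proof for risk-sensitive simulation optimization}
\label{pf:cvar}

\begin{proof}[Proof of Theorem~\ref{thm:cvar}]
\emph{Lower bound.} It suffices to treat $n$ so large that $p=1/(2n)\le1-\alpha$. Let $J$ be Bernoulli with mean $p$, and put
\[
h=(8n)^{-1/4},\qquad\psi(x)=h^2\big(1+\sin(x/h)\big)\in[0,2h^2].
\]
Consider the two costs
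\[
F_2(x)=x^2-\psi(x),\qquad F_1(x,J)=F_2(x)+(1-\alpha)\psi(x)J/p .
\]
The cost $F_2$ is deterministic, so it satisfies (R2). We have $F_2''\in[1,3]$ and $F_2'(0)=-h$, so its minimizer $z$ lies in $[h/3,h]$. Since $C_\alpha(J)=p/(1-\alpha)$ and $\psi\ge0$, the CVaR of $F_1(x,J)$ is exactly $x^2$. Its variance is at most $4h^4/p=1$. Thus $F_1$ is admissible and satisfies (R1).

Under $F_1$, all $n$ observed functions equal $F_2$ with probability at least $1/2$. Let $\hat x$ be the output on these data. The expected errors on the two instances sum to at least
\[
\tfrac12\E\hat x^2+\tfrac12\E(\hat x-z)^2\ge z^2/4\ge h^2/36=\Omega(n^{-1/2}).
\]

\emph{Reduction of the upper bounds.} Suppose that $m$ scenarios give an estimate of $f'(x)$ with $L^2$ error $O(m^{-\lambda})$, uniformly in $x$, where $0<\lambda<1$. Run gradient descent from $0$ with stepsize $1/2$, using $2^k$ fresh scenarios in step $k$. The map $x\mapsto x-f'(x)/2$ is a $\frac12$-contraction, so
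\[
\|x_{k+1}-x^*\|_{L^2}\le\tfrac12\|x_k-x^*\|_{L^2}+O(2^{-\lambda k}).
\]
Hence $\|x_k-x^*\|_{L^2}=O(2^{-\lambda k})$, and $n$ scenarios give expected error $O(n^{-2\lambda})$. It remains to obtain $\lambda=1/4$ in general, $\lambda=1/3$ under (R1), and $\lambda=1/2$ under (R2).

\emph{Finite differences.} Let $X$ have variance at most one, and let $\E_m$ denote the average over $m$ samples. We first check that the CVaR of the empirical distribution has $L^2$ error $O(m^{-1/2})$. Its error is at most
\[
(1-\alpha)^{-1}\sup_t|(\E_m-\E)(X-t)_+| .
\]
We may assume $\E X=0$. Since $(X-t)_+=X-t+(t-X)_+$, it suffices to bound the supremum over $t\ge0$ for $X$ and for $-X$.

Symmetrize with independent signs $\varepsilon_k$, and list the positive samples in decreasing order. Then $(X_k-t)_+=X_k(1-t/X_k)_+$, where the second factor lies in $[0,1]$ and is non-increasing in $k$. Summation by parts gives
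\[
\sup_{t\ge0}\Big|\sum_k\varepsilon_k(X_k-t)_+\Big|\le\max_l\Big|\sum_{k\le l}\varepsilon_kX_k\Big| .
\]
By Doob's inequality, applied conditionally on the samples, the right side has $L^2$ norm at most $2\sqrt m$. This proves the claim.

A central difference of empirical CVaR values at $x\pm\eta$ therefore estimates $f'(x)$ with error $O(\eta+1/(\eta\sqrt m))$ in general, and $O(\eta^2+1/(\eta\sqrt m))$ under (R1). The choices $\eta=m^{-1/4}$ and $\eta=m^{-1/6}$ give $\lambda=1/4$ and $\lambda=1/3$.

\emph{Pathwise derivatives.} Under (R2) we use the estimator of \cite{HL}, with ties broken at random. Let $U$ be the randomized rank (distributional transform) of $F(x,\xi)$, which is uniform on $[0,1]$. Put $\omega=\mathbf 1\{U>\alpha\}/(1-\alpha)$. The dual representation of CVaR \cite{FS} states that
\[
C_\alpha(X)=\max\{\E[\omega'X]:\ 0\le\omega'\le(1-\alpha)^{-1},\ \E\omega'=1\},
\]
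and that $\omega$ is a maximizer for $X=F(x,\xi)$. Thus $f(y)\ge\E[\omega F(y,\xi)]$ for all $y$, with equality at $y=x$. By (R2) we may differentiate under the expectation. With $Y=\partial_xF(x,\xi)$, this gives $\E[\omega(Y-f'(x))]=0$.

Estimate $f'(x)$ by the average of $Y_k$ over the $l=\lceil(1-\alpha)m\rceil$ scenarios with the largest costs at $x$, that is, with the largest $U_k$. This set and $\{k:U_k>\alpha\}$ are nested, and their sizes differ by $O(\sqrt m)$ in $L^2$. The sum $\sum_k\mathbf 1\{U_k>\alpha\}(Y_k-f'(x))$ has independent centered terms. Since $|Y_k-f'(x)|\le1$, the error of the estimate is $O(\sqrt m/l)=O(m^{-1/2})$ in $L^2$.
\end{proof}

\section{Conclusions}
\label{sec:end}

The best convex guarantees of \cite{BP} have the optimal dependence on $\epsilon$ for each oracle separately, but they cannot be merged. An algorithm that is valid under both oracles needs order $\epsilon^{-4}$ calls and $\epsilon^{-8}$ samples. This is one case of a pairwise formula that covers any finite list of profiles. A similar loss occurs for non-convex objectives in high dimension, and for CVaR minimization from raw data.

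Three questions remain open. We do not know the correct dependence on the length of the list in Theorem~\ref{thm:gen}. Our iteration bounds in Theorem~\ref{thm:nc} do not match when $d$ is much smaller than $1/\epsilon$. Finally, Algorithm~\ref{alg} uses the bound $D$, and we have not determined the joint price of an unknown distance and an unknown oracle type.

\end{document}
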